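# TEMPORAL RANK SUFFICES: STRUCTURE AND SAMPLE COMPLEXITY UNDER THE LOW-RANK HANKEL HYPOTHESIS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Low-rank assumptions in reinforcement learning (RL) usually constrain a matrix indexed by states and actions. The *low-rank Hankel hypothesis* constrains only time. We determine what its exact form implies. Suppose that the expected value sequence of each near-optimal stationary policy, randomized or not, satisfies some linear recurrence of order $r$. We prove that the states can then be arranged in at most $r$ levels, so that the dependencies obstructing backward induction have total rank at most $r$. This holds even when the transition kernel and the family of Q-functions have unbounded rank. We use this structure to plan from a simulator with no features, function class, or policy class. For $K$ actions and effective horizon $H$, an $\epsilon$-optimal planner needs only $(rKH/\epsilon)^{O(r)}$ calls, whatever the number of states. The exponent is optimal up to a constant factor. A variant tolerates inverse-polynomial model error. We also prove that two weaker readings of the hypothesis, small effective rank and low rank for optimal policies alone, leave planning exponentially hard.

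# 1 INTRODUCTION

Without structural assumptions, planning in a large Markov decision process (MDP) takes a number of samples exponential in the horizon (Kearns et al., 2002). Most ways around this barrier assume that a transition kernel or a family of value functions has low rank. They also give the learner features, or a class of candidate features, that expose this rank.

Anonymous (2026) proposed a different kind of structure. They observed that the values encountered by well-trained policies form Hankel matrices of low effective rank, and obtained empirical gains by penalizing recurrence residuals. Their theory concerns the origin of the phenomenon: mixing makes the expected Hankel matrix approximately low rank. They left open whether the hypothesis yields any guarantee on sample efficiency.

There is reason to doubt that it does. The hypothesis restricts one scalar sequence per policy, and the recurrence may change from one policy to the next. It provides no representation of states and no short list of policies to compare. A recurrence helps to evaluate a given policy, but gives no evident way to find a good one.

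We show that temporal rank is nevertheless enough. Short recurrences for all nearby policies force a rigid organization of the state space, and a planner can exploit this organization without identifying it.

**Contributions.** Our results are as follows.

(i) *A structure theorem for the hypothesis.* Hankel rank $r$ makes the return a rational function of degree at most $r$ in the entire policy (Theorem 4.1). Up to a factor of two, this degree equals the smallest size of a layered low-rank decomposition of the MDP (Theorem 4.2).

(ii) *Optimal actions from $O(r)$ nested rollouts.* To any accuracy, optimal action values relative to their mean are computed by $O(r)$ nested rollouts of the uniformly random policy. The nesting depth does not depend on the horizon or the accuracy (Theorem 5.1).

(iii) *Sample complexity.* A planner that knows only $r$ uses $(rKH/\epsilon)^{O(r)}$ simulator calls and runs in polynomial time for fixed $r$ (Theorem 5.2). An exponent linear in $r$ is necessary (Theorem 6.1). A second planner handles model misspecification (Theorem 5.3).

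(iv) *Limits of the hypothesis.* Small effective rank for every policy does not suffice, nor does exact rank one for optimal policies (Theorem 6.2).

## 2 Related Work

**Low-rank structure in reinforcement learning.** Guarantees independent of the number of states are known when the learner is given linear features (Jin et al., 2020; Lattimore et al., 2020) or a realizable function class (Agarwal et al., 2020; Mhammedi et al., 2024). Matrix-estimation methods need neither, but their cost grows with the number of states (Shah et al., 2020; Sam et al., 2023). Our assumption bounds neither the rank of the kernel nor the dimension spanned by the Q-functions (§ 4.3).

**Recurrences and policy search.** The closest work is Dann et al. (2021). They assume that every policy in a given finite class $\Pi$ has a rank-$d$ transition matrix, and extrapolate its expected rewards by a recurrence. This finds the best policy in $\Pi$ from $\widetilde O(H^{4d}K^{3d}\log|\Pi|/\epsilon^2)$ episodes. Competing with all policies makes $\log|\Pi|$ linear in the number of states. We use stronger access, a simulator, and compete with the optimal policy with no such dependence. Our selection step and our main lower bound adapt their extrapolation and their latent combination lock. Krishnamurthy et al. (2025) study how simulator access affects search within a given class.

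**Planning with rollouts.** Sparse sampling needs no representation but is exponential in the horizon (Kearns et al., 2002). Laidlaw et al. (2023) study MDPs solved by a few Bellman backups of the random policy's Q-function. We start from the same function and derive a bound on nesting depth from temporal rank. Our estimators use trajectory trees (Kearns et al., 2000) and multilevel Monte Carlo (Giles, 2008), which Beck et al. (2023) applied to Bellman equations.

**Determinants and degrees.** Müller & Montúfar (2022) study the return as a rational function of the policy. Our structure theorem uses two classical tools: the link between irreducible matrices and irreducible determinants (Schneider, 1977), and weighted matroid intersection (Frank, 1981), whose relation to degrees of determinants is standard (Murota, 2000). Growing a basis from failed tests follows automata learning (Angluin, 1987).

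## 3 Preliminaries

**Markov decision processes.** Let $\mathcal M=(\mathcal S,\mathcal A,p,R,\gamma,\mu)$ be a finite MDP with $K\ge2$ actions, mean rewards $|R|\le1$, initial distribution $\mu$, and effective horizon $H=1/(1-\gamma)$. States unreachable from $\mu$ are discarded unless stated otherwise. A *policy* is stationary and may be randomized. Write $P_\pi$ and $R_\pi$ for its transition matrix and reward vector, $V^\pi,Q^\pi$ for its values, and $J(\pi)=\mu V^\pi$ for its return. Stars denote optimal values.

**Planning with a simulator.** A simulator call either draws a state from $\mu$, or takes an action at a previously seen state. In the latter case it returns a next state and an unbiased reward in $[-1,1]$. States are opaque labels. A planner first preprocesses and then chooses an action at each state of an actual trajectory. It has *cost* $N$ if it makes at most $N$ calls in preprocessing and at most $N$ per decision. It is *$\epsilon$-optimal* if its expected discounted return is at least $J^\star-\epsilon$.

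**Notation.** Unmarked norms are supremum norms and their operator norms. Let $(Pf)(s,a)=\sum_{s'}p(s'\mid s,a)f(s')$, and let $\operatorname{cen}$ subtract the average over actions. For the uniform policy $\pi_0$, define

$$G=(I-\gamma P_{\pi_0})^{-1},\qquad \nu=\mu G,\qquad b=\operatorname{cen}Q^{\pi_0},\qquad T=\gamma\operatorname{cen}PG. \tag{1}$$

Then $\nu>0$ entrywise and $\|b\|,\|T\|\le2H$. We call $T$ the *influence matrix*. Its entry $T((s,a),s')$ is the change in discounted visits to $s'$ caused by taking $a$ at $s$ instead of a random action.

# 4 The Structure of Low Hankel Rank

## 4.1 Hankel rank and policy degree

Let $v^\pi_t=\mathbb E_\pi[Q^\pi(s_t,a_t)]$, with $s_0\sim\mu$. We say that $\mathcal M$ has **Hankel rank at most $r$** if, for some $\alpha>0$,

$$\operatorname{rank}\,(v^\pi_{i+j})_{i,j\ge0}\le r\qquad\text{for every policy with }J(\pi)>J^\star-\alpha. \tag{2}$$

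The margin $\alpha$ may be arbitrarily small. Condition (2) holds whenever the values of each such policy obey an order-$r$ recurrence with mean-zero residuals. This includes the noisy recurrence of Anonymous (2026, Eq. (11)) with zero bias.

By Cramer's rule, $J$ is a rational function on the affine hull of the set of policies. Write it in lowest terms. The **policy degree** $\deg\mathcal M$ is the larger of the total degrees of its numerator and denominator. In general it can be as large as $|\mathcal S|$.

**Theorem 4.1** (Temporal rank bounds policy degree)**.** *We have $\deg\mathcal M\le r$ in each of the following cases:*

(i) *$\mathcal M$ has Hankel rank at most $r$;*

(ii) *the functions $Q^\pi$, over all policies, span a space of dimension at most $r$.*

All our upper bounds assume only $\deg\mathcal M\le r$, so they cover temporal and spatial rank together.

## 4.2 Layered decompositions

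A *layering* is a map $\ell:\mathcal S\to\{0,1,\dots,m\}$ such that $b(s,a)=0$ and $T((s,a),s')=0$ whenever $\ell(s)=0<\ell(s')$. Level zero holds states at which decisions are irrelevant. For $1\le j\le m$, set

$$d_j=\operatorname{rank}\big(T((s,a),s')\big)_{\ell(s)\le j,\ a\in\mathcal A;\ \ell(s')\ge j}. \tag{3}$$

If every $d_j$ is zero, each level depends only on lower levels, and backward induction ends in $m$ steps. The ranks $d_j$ measure the dependencies that violate this order. Dependence on lower levels is unrestricted.

**Theorem 4.2** (Structure theorem)**.** *If $\deg\mathcal M\le r$, and in particular if $\mathcal M$ has Hankel rank at most $r$, there is a layering with*

$$m\le r,\qquad d_1+\dots+d_m\le r. \tag{4}$$

*Conversely, every layering satisfies $\deg\mathcal M\le m+d_1+\dots+d_m$.*

Thus short chains of decisions and low-rank feedback account for all MDPs of low Hankel rank. The levels arise as optimal dual variables of a matroid intersection problem. Both theorems are proved in Appendix A.

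## 4.3 Examples and scope

**Unbounded spatial rank.** Let the process alternate between two sets $\mathcal X$ and $\mathcal Y$, with arbitrary rewards. Transitions from $\mathcal X$ are deterministic and cover $\mathcal Y$. Transitions from $\mathcal Y$ are mixtures of two fixed distributions, with weights depending arbitrarily on the state and action. Every $P_\pi^2$ has rank at most four, so the Hankel rank is at most six.

The kernel, however, has rank at least $|\mathcal Y|$. If $b(y,\cdot)\ne0$ throughout $\mathcal Y$, perturbing $\pi_0$ moves $V^\pi|_{\mathcal Y}$ in every direction, so the Q-functions also span at least $|\mathcal Y|$ dimensions. With mixture weights near zero and one, an action can have consequences over the whole horizon.

**Scope.** Condition (2) is exact, concerns expectations, and includes randomized policies. Because it is algebraic, it propagates from near-optimal policies to all policies (Appendix A). Theorems 5.3 and 6.2 describe one relaxation that preserves tractability and two that do not.

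# 5 HANKEL PLANNING

## 5.1 SHALLOW ROLLOUT CIRCUITS

Fix $\eta\in(0,1]$ and define two maps, both 1-Lipschitz:

$$\psi(u)(s)=\operatorname{clip}_{[0,2H]}\max_a u(s,a),\qquad \theta(y)=\operatorname{sign}(y)\max\{|y|-\eta,0\}.$$

A *rollout circuit* has inputs $b$ and $0$. Each gate applies $T$, applies $\psi$, applies $\theta$ entrywise, or forms a linear combination of two earlier functions with coefficients in $[-\Lambda,\Lambda]$. Both $b$ and $Tf$ can be estimated by random rollouts. The description of a circuit does not refer to any state.

**Theorem 5.1** (Optimal actions at depth $O(r)$)**.** *Let $\deg\mathcal M\le r$ with $r\ge1$, and let $\Lambda=6rH^2/\eta$. Some rollout circuit with $O(r^2)$ gates and depth at most $16r+6$ has an output $u$ with*

$$\|u-\operatorname{cen}Q^\star\|\le3(r+1)H\eta. \tag{5}$$

The proof, in Appendix B, runs backward induction over the levels. At level $j$, the unknown higher levels are replaced by a placeholder that has the right effect on $d_j$ linear functionals. A fixed-point theorem chooses all placeholders at once. If they are inadequate, the failure supplies a new direction for one of them, and by Eq. (4) this happens at most $r$ times. The threshold $\theta$ freezes finished levels exactly, which keeps errors from multiplying across levels.

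## 5.2 PLANNING WITH A SIMULATOR

Theorem 5.1 gives a small policy class that works for every MDP of degree at most $r$. Algorithm 1 searches it.

**Algorithm 1** Hankel planning

**Require:** rank bound $r$, accuracy $\epsilon$

1. List the circuits of the size and depth in Theorem 5.1, with coefficients on a grid.
2. Collect one set of nested rollouts, shared by all circuits.
3. For each circuit, estimate $2r$ Taylor coefficients of the return along the segment from $\pi_0$ to its greedy policy.
4. Fit an order-$r$ recurrence to these coefficients and keep the circuit with the largest predicted return.
5. At each state encountered, estimate that circuit from fresh rollouts and act greedily.

**Theorem 5.2** (Sample complexity)**.** *For $r\ge1$ and $\epsilon\in(0,1]$, Algorithm 1 is $\epsilon$-optimal on every MDP with $\deg\mathcal M\le r$, and hence on every MDP of Hankel rank at most $r$. Its cost is $(rKH/\epsilon)^{O(r)}$. Preprocessing and each decision take $(rKH/\epsilon)^{O(r^3)}$ arithmetic operations.*

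## 5.3 MODEL MISSPECIFICATION

**Theorem 5.3** (Robust planning)**.** *There is an absolute constant $c>0$ and a planner, with cost and running time $(rKH/\epsilon)^{O(r^4)}$, that is $\epsilon$-optimal whenever*

$$\max_{s,a}\max\big\{|R(s,a)-\bar R(s,a)|,\ \|p(\cdot\mid s,a)-\bar p(\cdot\mid s,a)\|_1\big\}\le\frac{c\,\epsilon^2}{r^5H^9} \tag{6}$$

*for some unknown $\bar{\mathcal M}=(\mathcal S,\mathcal A,\bar p,\bar R,\gamma,\mu)$ with $\deg\bar{\mathcal M}\le r$.*

The exponents in Eq. (6) do not depend on $r$. Theorems 5.2 and 5.3 are proved in Appendix C.

## 6 Lower Bounds

In this section, $N$ is the cost of a planner that is $H/20$-optimal on every MDP in the stated class.

**Theorem 6.1** (The exponent is linear in the rank)**.** *For $r\ge2$ and $H\ge2r$, MDPs of Hankel rank at most $r$ require*

$$N+1\ge\frac1{60H}\Big(\frac{(K-1)H}{r-1}\Big)^{r-1}.$$

Together with Theorem 5.2, this shows that the optimal cost is $(KH)^{\Theta(r)}$ for $r\ge3$ and large $H$.

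**Theorem 6.2** (Weaker hypotheses do not suffice)**.** *Let $r\ge1$ and let $L$ be an integer with $2r\le L\le H/2$. Each of the following classes requires $N+1\ge K^L/(60H)$:*

(i) *MDPs in which every policy has a sequence $\tilde v$ of Hankel rank at most $r$ with $|v_t^\pi-\tilde v_t|\le(15L/H)^r|v^\pi_t|$ for all $t$;*

(ii) *deterministic MDPs in which the value is constant along every optimal trajectory.*

In (i), every finite expected Hankel matrix has at most a fraction $(15L/H)^{2r}$ of its Frobenius energy beyond rank $r$. Effective rank one at any fixed tolerance therefore allows cost $K^{\Omega(H)}$. Proofs appear in Appendix D.

## 7 Conclusion

Exact low Hankel rank of expected values forces a layered low-rank structure on the MDP. This structure makes planning polynomial in the horizon without any representation of states, and the best degree of that polynomial is proportional to the rank. Measurements of effective rank at a fixed tolerance cannot by themselves certify this benefit.

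Our planners are enumerative, and we do not analyze Q-Hankeling or other gradient methods. It remains open whether Eq. (2) can be replaced by a condition on all deterministic policies, or by approximate rank at tolerance $(rKH/\epsilon)^{-Cr}$ for a large constant $C$.

# A HANKEL RANK, DEGREE, AND LAYERINGS

For $x\in\mathbb R^{\mathcal S\times\mathcal A}$, define

$$\pi_x(a\mid s)=x_{s,a}+\frac{1-\sum_{a'}x_{s,a'}}K,\qquad (Xu)(s)=\sum_a x_{s,a}u(s,a).$$

The map $x\mapsto\pi_x$ is an affine surjection onto the affine hull of the policies, so $\deg\mathcal M$ can be computed in the variables $x$. Call $x$ a *subpolicy* if $x\ge0$ and $\sum_ax_{s,a}\le1$ for all $s$. In that case $\pi_x$ is a policy.

Since $P_{\pi_x}=P_{\pi_0}+X\operatorname{cen}P$, we have $I-XT=(I-\gamma P_{\pi_x})G$. For subpolicies this gives

$$\|(I-XT)^{-1}\|\le2H,\qquad\|T(I-XT)^{-1}\|\le2H. \tag{7}$$

The Bellman equation gives $(I-\gamma P_{\pi_x})(V^{\pi_x}-V^{\pi_0})=Xb$. Hence

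$$F(x):=J(\pi_x)-J(\pi_0)=\nu(I-XT)^{-1}Xb,\qquad \operatorname{cen}Q^{\pi_x}=(I-TX)^{-1}b. \tag{8}$$

*Proof of Theorem 4.1. Part (i).* The expected reward $\phi_t(x)=\mu P_{\pi_x}^tR_{\pi_x}$ is a polynomial of degree at most $t+1$. It equals $v_t-\gamma v_{t+1}$, so the Hankel rank of $\phi$ is at most that of $v$. The policies in Eq. (2) contain a nonempty open subset of the affine hull. Every minor of order $r+1$ of $(\phi_{i+j}(x))$ therefore vanishes identically in $x$.

Write, in lowest terms in $\mathbb R[x,z]$,

$$\sum_{t\ge0}\phi_t(x)z^t=\mu(I-zP_{\pi_x})^{-1}R_{\pi_x}=\frac{\mathsf N(x,z)}{\mathsf D(x,z)}.$$

By Gauss's lemma, the fraction is also reduced over the field $\mathbb R(x)$. Kronecker's theorem says that, over any field, a series of Hankel rank at most $r$ has reduced numerator of degree less than $r$ and denominator of degree at most $r$. So $\deg_z\mathsf N\le r-1$ and $\deg_z\mathsf D\le r$.

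Define the weight of a monomial as its degree in $x$ minus its degree in $z$, and the weight of a polynomial as the largest weight of its monomials. Weights add under multiplication. The polynomial $\det(I-zP_{\pi_x})$ has weight zero. Its factors have nonzero constant terms, hence nonnegative weight, so its factor $\mathsf D$ has weight zero. Every monomial of $\mathsf N=\mathsf D\sum_t\phi_tz^t$ then has weight at most one. Thus $\mathsf N$ and $\mathsf D$ both have degree at most $r$ in $x$. Now set $z=\gamma$. The polynomial $\mathsf D(\cdot,\gamma)$ is nonzero because it divides $\det(I-\gamma P_{\pi_x})$.

*Part (ii).* Fix a subpolicy $x$ and expand $\operatorname{cen}Q^{\pi_{tx}}$ at $t=0$. By Eq. (8), the vectors $(TX)^jb$ span at most $r$ dimensions. Hence $F(tx)=t\,\nu X(I-tTX)^{-1}b$ has degree at most $r$ in $t$. The reduced denominator of $F$ is nonzero at the origin, so restriction to a generic line through the origin preserves coprimality and degrees. □

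*Proof of Theorem 4.2.* Add a vertex $o$ to $\mathcal S$. Draw an edge $s\to o$ if $b(s,\cdot)\neq0$, and an edge $s\to s'$ if $T((s,a),s')\ne0$ for some $a$. Call a state *live* if it has a path to $o$, and give all other states level zero. This meets the condition on level zero. If no state is live, take $m=0$.

The function $Xb$ vanishes on level zero, and $XT$ preserves this property. We may therefore restrict $\nu,b,T$ to live states without changing $F$.

Let $W$ consist of $o$ and the live states, and let $n=|W|$. In $\mathbb R^W$, with the coordinate $o$ first, put

$$\tau_o=(0,\nu),\qquad \tau_{s,a}=\big(b(s,a),\,T((s,a),\cdot)\big).$$

Let $\mathbf 1_v$ denote the unit vectors. Let $\Theta$ be the determinant with rows $\mathbf 1_o-x_o\tau_o$ and $\mathbf 1_s-\sum_ax_{s,a}\tau_{s,a}$, where $x_o$ is a new variable. A Schur complement gives

$$\Theta=\Delta-x_o\,\Delta F,\qquad\Delta=\det(I-XT). \tag{9}$$

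*Step 1: the polynomials $\Delta$ and $\Delta F$ are coprime.* Otherwise $\Theta=\Theta_1\Theta_2$, where $\Theta_1$ is nonconstant and free of $x_o$, and both factors have constant term one. The determinant has degree at most one in the variables of each row, so no row contributes variables to both factors.

Choose a state $v_1$ whose row contributes to $\Theta_1$, and a shortest path $v_1\to\dots\to v_k=o$. For $i<k$, keep one variable $y_i=x_{v_i,a_i}$ with $\tau_{v_i,a_i}(v_{i+1})\ne0$. Keep $y_k=x_o$, and set all other variables to zero. Then $\Theta=\det(I-YB)$, where $Y=\operatorname{diag}(y)$ and $B$ is $k\times k$. We have $B_{i,i+1}\ne0$ and $B_{k,1}=\nu(v_1)>0$. Because the path is shortest, $B_{ij}=0$ for $j>i+1$.

The only Hamiltonian cycle of $B$ is therefore $1\to2\to\dots\to k\to1$. So $y_1\cdots y_k$ has a nonzero coefficient in

$$-\log\Theta=\sum_{l\ge1}\operatorname{tr}\big((YB)^l\big)/l.$$

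But no monomial of $\log\Theta_1+\log\Theta_2$ contains both $y_1$ and $y_k$, a contradiction. It follows that the degree of $\Theta$ in the variables $x_{s,a}$ equals $\deg\mathcal M$.

*Step 2: dualize the degree.* Form the groups $E_o=\{\mathbf 1_o,\tau_o\}$ and $E_s=\{\mathbf 1_s\}\cup\{\tau_{s,a}:a\in\mathcal A\}$, treating their members as distinct elements. Consider two matroids on their union. The bases of the first choose one element per group, and the bases of the second are the bases of $\mathbb R^W$. By multilinearity, the monomials of $\Theta$ correspond to the common bases. Give each $\tau_{s,a}$ weight $w=1$ and all other elements weight zero. The maximum weight of a common basis is then $\deg\mathcal M\le r$.

We use the weight-splitting theorem of Frank (1981): *if $w$ is integral and $\mathcal B^\star$ is a maximum-weight common basis of two matroids, then $w=w_1+w_2$ for integral $w_1,w_2$ such that $\mathcal B^\star$ is a maximum $w_i$-weight basis of the $i$-th matroid.*

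Set $\ell(v)=\max_{e\in E_v}w_1(e)$, so that $w_1(\mathcal B^\star)=\sum_v\ell(v)$. Give $e\in E_v$ the cost $c(e)=\ell(v)-w(e)$, which is at least $-w_2(e)$. Every basis $\mathcal B$ of the second matroid satisfies

$$c(\mathcal B)\ge-w_2(\mathcal B^\star)\ge\sum_v\ell(v)-r. \tag{10}$$

Adding a constant to $\ell$ preserves the outer inequality, so assume $\ell\ge1$.

*Step 3: read off the ranks.* By the greedy algorithm, the minimum cost of a basis is

$$\sum_{j\ge1}\big(n-\operatorname{rank}\{e:c(e)<j\}\big).$$

The elements of cost below $j$ are the $\mathbf 1_v$ with $\ell(v)<j$, the $\tau_{s,a}$ with $\ell(s)\le j$, and $\tau_o$ if $\ell(o)<j$. Let $\tilde d_j$ be the rank of these $\tau$ vectors on the coordinates $\{v:\ell(v)\ge j\}$. The rank in the last display is $|\{v:\ell(v)<j\}|+\tilde d_j$. Hence

$$\min_{\mathcal B}c(\mathcal B)=\sum_v\ell(v)-\sum_j\tilde d_j. \tag{11}$$

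With Eq. (10), this gives $\sum_j\tilde d_j\le r$. Also $d_j\le\tilde d_j$.

Suppose level $j$ contains a state $s$. We claim that $\tilde d_j\ge1$. If $\ell(o)<j$, use $\tau_o(s)>0$. Otherwise, follow a path from $s$ to $o$ until the first vertex after $s$ of level at least $j$. Its predecessor is a state of level at most $j$, and the edge between them gives a nonzero entry. So at most $r$ levels contain states. Deleting the other levels proves Eq. (4).

*The converse.* Given a layering, form $\Theta$ from the states of positive level. Place $o$ one level below them all, and shift the levels up by one. Eqs. (9) and (11) still hold. A common basis $\mathcal B$ has cost $\sum_v\ell(v)-w(\mathcal B)$, so $w(\mathcal B)\le\sum_j\tilde d_j$. The level of $o$ contributes zero to this sum, and the row $\tau_o$ adds at most one to each $d_j$. By Eq. (9), $\deg\mathcal M\le m+\sum_jd_j$. □

# B SHALLOW ROLLOUT CIRCUITS

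Write $u^\star=\operatorname{cen}Q^\star$.

**Lemma B.1** (Stability)**.** *Every $u$ satisfies $\|u-u^\star\|\le3H\|u-b-T\psi(u)\|$.*

*Proof.* Let $f^\star=G^{-1}(V^\star-V^{\pi_0})$. Then $u^\star=b+Tf^\star$, and

$$\max_au^\star(\cdot,a)=V^\star-R_{\pi_0}-\gamma P_{\pi_0}V^\star=f^\star.$$

This function takes values in $[0,2H]$, so $u^\star=b+T\psi(u^\star)$.

At each state, $\max_au-\max_au^\star$ is a convex combination of the entries of $u-u^\star$. Clipping multiplies this difference by a number in $[0,1]$. Hence $\psi(u)-\psi(u^\star)=X(u-u^\star)$ for a subpolicy $x$, and

$$(I-TX)(u-u^\star)=u-b-T\psi(u).$$

By Eq. (7), $(I-TX)^{-1}=I+T(I-XT)^{-1}X$ has norm at most $3H$. □

Fix a layering satisfying Eq. (4). If $m=0$, then $b=u^\star=0$, so assume $m\ge1$. Let $Z_j$ be the space of state functions vanishing on all levels below $j$. Let $\|u\|_j$ be the maximum of $|u(s,a)|$ over $\ell(s)\le j$ and all $a$.

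Given placeholders $e_j\in Z_j$ for $1\le j\le m$, set $f_0=e_{m+1}=0$ and $u_1=\theta(b+Te_1)$. For $1\le j\le m$, define

$$f_j=\psi(u_j),\qquad h_j=f_j-f_{j-1}+e_{j+1},\qquad u_{j+1}=u_j+\theta\big(T(h_j-e_j)\big). \tag{12}$$

We say that *test $j$ passes* if $\|T(h_j-e_j)\|_j\le\eta$. In that case $u_{j+1}=u_j$ on all levels up to $j$.

**Lemma B.2** (Consistency)**.** (i) *If test $m$ passes, then $\|u_m-b-T\psi(u_m)\|_m\le(m+1)\eta$.* (ii) *If $j=1$ or test $j-1$ passes, then $f_j-f_{j-1}$ and $h_j$ lie in $Z_j$.*

*Proof.* We have $\sum_j(h_j-e_j)=f_m-e_1$, and $\theta$ changes its argument by at most $\eta$. So $\|u_{m+1}-b-Tf_m\|\le(m+1)\eta$, which gives (i).

For (ii), $b+Te_1$ vanishes on level zero, so $f_1\in Z_1$. For $j>1$, we have $u_j=u_{j-1}$ below level $j$, and $\psi$ acts state by state. Finally, $e_{j+1}\in Z_j$. □

*Proof of Theorem 5.1.* We proceed in rounds, maintaining lists $\mathcal L_j\subset Z_j$ that start empty. Put $B_j=5H^2(m+1-j)$. We maintain the following invariant: each $g\in\mathcal L_j$ has $\|Tg\|_j\le B_j$, and $\|T(g-g')\|_j>\eta$ for every $g'$ in the span of its predecessors in the list.

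By the invariant, the functions $Tg$ for $g\in\mathcal L_j$ are linearly independent on levels up to $j$. Hence $|\mathcal L_j|\le d_j$, and

$$\mathcal E_j=\{e\in\operatorname{span}\mathcal L_j:\|Te\|_j\le B_j\}$$

is compact and convex.

*Step 1: choose the placeholders.* Each $h_j$ depends continuously on $e=(e_1,\dots,e_m)$. The correspondence

$$e\mapsto\prod_j\operatorname*{arg\,min}_{e'\in\mathcal E_j}\|T(h_j(e)-e')\|_j$$

on $\prod_j\mathcal E_j$ has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we use in Eq. (12). If all tests pass, output $u_m$. Lemmas B.1 and B.2 then give Eq. (5).

*Step 2: learn from a failure.* Otherwise, let $j$ be the first test that fails. Then $h_j\in Z_j$, and

$$\|Th_j\|_j\le4H^2+B_{j+1}\le B_j-\eta.$$

If some $g'\in\operatorname{span}\mathcal L_j$ had $\|T(h_j-g')\|_j\le\eta$, it would lie in $\mathcal E_j$. Since $e_j$ is a minimizer, test $j$ would pass. So appending $h_j$ to $\mathcal L_j$ preserves the invariant. As $\sum_jd_j\le r$, the process ends within $r+1$ rounds.

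*Step 3: bound the coefficients.* Write $e_j=\sum_{i=1}^nc_ig_i$ in the order of the list. The invariant gives $|c_n|\le\|Te_j\|_j/\eta$. Removing the last term therefore multiplies $\|Te_j\|_j$ by at most $1+B_1/\eta\le\Lambda$. Repeating gives $|c_{n-i}|\le\Lambda^{i+1}$. So Horner's rule,

$$e^{(0)}=0,\qquad e^{(i)}=\Lambda e^{(i-1)}+\Lambda^{i-n}c_ig_i,$$

computes $e_j=e^{(n)}$ with $n$ admissible gates. Each round adds $O(r)$ gates, for $O(r^2)$ in total.

*Step 4: bound the depth.* Put $D_{k,j}=9(k-1)+7j$. We claim that in round $k$,

$$\operatorname{depth}e_j\le D_{k,j}+1,\qquad\operatorname{depth}u_j\le D_{k,j}+6,\qquad\operatorname{depth}h_j\le D_{k,j}+9=D_{k+1,j}.$$

Induct on $k$. The element $g_{n-i}$ was appended no later than round $k-1-i$, so its depth is at most $D_{k,j}-9i$. It passes through $i+1$ Horner gates, which proves the first bound.

For the other two, induct on $j$. The function $u_1$ lies three gates above $e_1$. In Eq. (12), both $f_j-f_{j-1}$ and $e_{j+1}$ have depth at most $D_{k,j}+8$, which gives the bound on $h_j$. Four more gates give $u_{j+1}$, at depth at most $D_{k,j}+13=D_{k,j+1}+6$.

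The output has depth at most $D_{r+1,r}+6=16r+6$. □

# C SAMPLING, SELECTION, AND ROBUSTNESS

Write $\Xi=rKH/\epsilon$. It suffices to bound expected numbers of calls and operations. Indeed, suppose each phase is stopped at $1/q$ times its bound in expectation. The trajectory changes by time $t$ with probability at most $(t+2)q$, so the return changes by at most $4H^2q$. We take $q=\epsilon/(20H^2)$, which loses at most $\epsilon/5$.

## C.1 EVALUATING ALL CIRCUITS FROM ONE SAMPLE

A *probe* at $s$ does the following for each action $a$. It takes $a$, follows $\pi_0$ for $t$ further steps with probability $(1-\gamma)\gamma^t$, and records the last reward $\xi_a$ and last state $y_a$. A probe uses $KH$ calls in expectation, and

$$b(s,\cdot)=H\,\mathbb E\operatorname{cen}(\xi_a)_a,\qquad Tf(s,\cdot)=\gamma H\,\mathbb E\operatorname{cen}(f(y_a))_a. \tag{13}$$

**Lemma C.1** (Shared evaluation)**.** *Let $D\ge1$, $\Lambda\ge H$, and $\beta\in(0,1)$. There is a sampling procedure at $s$, independent of the circuit, that uses $(DK\Lambda/\beta)^{O(D)}$ expected calls. For each circuit of depth at most $D$, its output yields an estimate of the value at $s$ with expected error at most $\beta$, in time of the same order.*

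*Proof.* Let $\mathcal D_{0,n}(s)$ consist of $4^n$ probes, and let $\mathcal D_{k,-1}$ be empty. For $k\ge1$, let $\mathcal D_{k,n}(s)$ contain a copy of $\mathcal D_{k-1,n}(s)$ and, for each $0\le l\le n$, another $4^{n-l}$ independent probes. Attach fresh copies of $\mathcal D_{k-1,l}(y_a)$ and $\mathcal D_{k-1,l-1}(y_a)$ to every endpoint of these probes.

We define an estimate $\hat f_n$ from $\mathcal D_{k,n}$ for each circuit $f$ of depth at most $k$, with $\hat f_{-1}=0$. Estimate $b$ by averaging in Eq. (13). For a gate other than $T$, apply it to the estimates from $\mathcal D_{k-1,n}(s)$. For $Tf$, sum over $l$ the empirical mean of

$$\gamma H\operatorname{cen}\big(\hat f_l(y_a)-\hat f_{l-1}(y_a)\big)_a.$$

Fix $n_0$ and put $B=8(n_0+1)\sqrt K\Lambda$. We claim that the root-mean-square error is at most $B^{k+1}2^{-n}$ for $-1\le n\le n_0$. The case $n=-1$ holds because $\|f\|\le B^{k+1}$. Inputs and gates other than $T$ are immediate.

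For $Tf$, the expectations telescope, leaving a bias of at most $2HB^k2^{-n}$ per action. By induction, each of the $n+1$ empirical means has standard deviation at most

$$2H\cdot3B^k2^{-l}\cdot2^{-(n-l)}=6HB^k2^{-n}.$$

Summing, and paying $\sqrt K$ for the maximum over actions, proves the claim.

The expected number of calls is at most $C_k4^n$, where $C_0=KH$ and

$$C_k=C_{k-1}+(n_0+1)(KH+2KC_{k-1})\le4(n_0+1)KC_{k-1}.$$

Take $n=n_0=O(D\log(DK\Lambda/\beta))$ with $B^{D+1}2^{-n_0}\le\beta$. Gates have at most two inputs, so computation costs a further factor of $O(K2^D)$. □

## C.2 PROOF OF THEOREM 5.2

*Step 1: a good candidate.* Set $\beta=\epsilon/(20H)$ and $\eta=\beta/(6(r+2)H)$. The circuit of Theorem 5.1 has error at most $\beta/2$. Values at depth $k$ are bounded by $(2\Lambda)^{k+1}$. By induction, changing each coefficient by at most $\delta$ within $[-\Lambda,\Lambda]$ changes them by at most $2k\delta(2\Lambda)^k$. A grid of spacing $\Xi^{-O(r)}$ therefore gives a list of $\Xi^{O(r^3)}$ circuits, one of which is within $\beta$ of $u^\star$.

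For a circuit $C$, let $\pi_C$ act greedily on a fresh estimate from Lemma C.1. This is a stationary randomized policy. For the good circuit, $\mathbb E_{a\sim\pi_C}[V^\star(s)-Q^\star(s,a)]\le4\beta$ at every state. Hence $J(\pi_C)\ge J^\star-4H\beta=J^\star-\epsilon/5$.

*Step 2: $2r$ numbers determine a return.* Take $x=\pi_C$ and put

$$A(t)=F(tx)/t=\sum_{k\ge0}a_kt^k,\qquad a_k=\nu(XT)^kXb.$$

As a rational function, $A$ satisfies $A(1)=J(\pi_C)-J(\pi_0)$. Since $\deg\mathcal M\le r$, we can write

$$A(t)=\frac{\mathsf N(t)}{\prod_{i=1}^r(1-\lambda_it)},\qquad\deg\mathsf N<r,\quad|\lambda_i|\le2H,\quad|1-\lambda_i|\ge\frac1{2H}. \tag{14}$$

The bounds hold because each $\lambda_i$ is zero or an eigenvalue of $XT$, and Eq. (7) applies.

Suppose two functions of the form (14) have their first $2r$ Taylor coefficients within $\kappa$. Write their difference over the product of the denominators. This product has coefficient $\ell_1$ norm at most $(3H)^{2r}$ and modulus at least $(2H)^{-2r}$ at $t=1$. The numerator has degree below $2r$, so each of its coefficients is at most $(3H)^{2r}\kappa$. The two values at $t=1$ therefore differ by at most $2r(6H^2)^{2r}\kappa$. Choose $\kappa=\Xi^{-O(r)}$ to make this $\epsilon/10$.

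The coefficients of $\mathsf N$ are bounded by $(2H)^{O(r)}$. On this range, the first $2r$ Taylor coefficients are $(2H)^{O(r)}$-Lipschitz in the parameters of Eq. (14). Given estimates of $a_0,\dots,a_{2r-1}$ accurate to $\kappa/4$, a search over a net of $\Xi^{O(r^2)}$ parameters finds a function matching them to $\kappa/2$. The real part of its value at one is within $\epsilon/10$ of $A(1)$.

*Step 3: estimate all candidates together.* Draw a root from $\nu/H$ by a rollout of $\pi_0$ of geometric length. Grow a tree of depth $2r$. At each node, draw a sample from Lemma C.1 and an independent probe, whose $K$ endpoints are the children. The tree costs $\Xi^{O(r)}$ expected calls and does not depend on $C$.

Let $\hat a$ be the action that $C$ selects from the sample at a node. Define recursively

$$U_0=H\big[\operatorname{cen}(\xi_a)_a\big]_{\hat a},\qquad U_k=\gamma H\big[\operatorname{cen}(U_{k-1}(y_a))_a\big]_{\hat a}.$$

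By Eq. (13), $HU_k$ at the root is unbiased for $a_k$, and it is bounded by $(2H)^{k+2}$. By Hoeffding's inequality and a union bound, $\Xi^{O(r)}$ independent trees give accuracy $\kappa/4$ for all $k<2r$ and all candidates, except with probability $\epsilon/(10H)$.

Approximation, selection, the failure event, and truncation each lose at most $\epsilon/5$. Enumerating the candidates dominates the running time. □

## C.3 PROOF OF THEOREM 5.3

Bars denote quantities of $\bar{\mathcal M}$, and $\zeta$ denotes the left side of Eq. (6). The resolvent identity gives $\|G-\bar G\|\le H^2\zeta$ and $\|Q^\pi-\bar Q^\pi\|\le H^2\zeta$ for every $\pi$. Hence $\|T-\bar T\|$ and $\|b-\bar b\|$ are at most $\zeta'=4H^2\zeta$. Keep $\beta$ and $\eta$ as above, and now set $\Lambda=8r^2H^2/\eta$. For small enough $c$, Eq. (6) gives

$$\zeta'\big(1+2H(1+r\Lambda)\big)\le\eta/2. \tag{15}$$

Apply Theorem 4.2 to the set $\bar{\mathcal S}$ of states reachable in $\bar{\mathcal M}$, and give all other states level $\infty$. Since $\bar{\mathcal S}$ is closed under $\bar p$, the ranks $d_j$ of $\bar T$ are unchanged. If $m=0$, every policy is optimal in $\bar{\mathcal M}$, so assume $m\ge1$.

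Run Eq. (12) with the true $b$ and $T$. The lists $\mathcal L_j\subset Z_j$ now contain functions of norm at most $2H$. Take $e_j=\sum_{i\ge j}c_i$, where $c_i$ lies in $\Lambda$ times the symmetric convex hull of $\mathcal L_i\cup\{0\}$. By Eq. (15), $|b+Te_1|\le\eta$ on level zero. So $u_1$ vanishes there, and Lemma B.2 still holds.

Put $g_j=f_j-f_{j-1}$, so that $h_j-e_j=g_j-c_j$. By Kakutani's theorem, we can choose the $c_j$ so that each minimizes $\|T(g_j-c)\|_j$ over its set. If $j$ is the first failed test, append $g_j$ to $\mathcal L_j$. By Eq. (15), every previously admissible $c$ satisfies

$$\|\bar T(g_j-c)\|_j>\eta/2. \tag{16}$$

To count the insertions, consider the $d_j$-dimensional space of restrictions of $\bar TZ_j$ to levels up to $j$. Let $\mathcal C$ be the symmetric convex hull of $\bar T\mathcal L_j$ and the ball of radius $\eta/(2\Lambda)$ in this space. Let $\Phi$ be the largest absolute determinant of $d_j$ vectors in $\mathcal C$.

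By Eq. (16), $\bar Tg_j\notin\Lambda\mathcal C$. Its coordinates in a maximizing basis thus have $\ell_1$ norm above $\Lambda$, and one of them exceeds $\Lambda/r$ in modulus. So each insertion multiplies $\Phi$ by at least $\Lambda/r$. The set $\mathcal C$ stays between the balls of radii $\eta/(2\Lambda)$ and $4H^2$, whose ratio is $(\Lambda/r)^2$. Hence $\mathcal L_j$ receives at most $2d_j$ insertions.

All tests therefore pass within $2r+1$ rounds. The resulting circuit has $O(r^2)$ gates, and so depth $O(r^2)$. On $\bar{\mathcal S}$, its output satisfies $|u_m-\bar b-\bar T\psi(u_m)|\le(m+2)\eta$. By Lemma B.1, it is within $\beta/2$ of $\bar u^\star$ there.

Rounding as before gives $\Xi^{O(r^4)}$ candidates. One of their policies is $\epsilon/5$-optimal in $\bar{\mathcal M}$, and hence $(\epsilon/5+2H^2\zeta)$-optimal in $\mathcal M$. Estimate each candidate's return to within $\epsilon/10$ by running it, with total failure probability $\epsilon/(10H)$, and keep the best. The total loss is at most $4\epsilon/5+2H^2\zeta\le\epsilon$. □

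# D LOWER BOUNDS

Count actual transitions as calls. At most $(t+1)(N+1)$ calls have been made when $s_t$ is generated. Suppose that $n$ calls reach a target set with probability at most $nq$. Then the expected discounted time spent in the target is at most

$$\sum_{t\ge0}\gamma^t(t+1)(N+1)q=H^2(N+1)q. \tag{17}$$

Put $k=r-1$ and $\omega=k/H$. Consider a chain that advances with probability $\omega$ per step and pays one per step after $k$ advances. Its value is $H$ if $k=0$, and otherwise $H(1+1/(\gamma k))^{-k}$. Since $\gamma\ge1/2$, this is at least $H/e^2$.

*Proof of Theorem 6.1.* Take classes $0,\dots,k$ and a dead class, each with $M$ states. Assign state labels uniformly at random, and give each state an independent uniform secret action. The process starts in class $0$. In class $i<k$, the secret action leads to class $i+1$ with probability $\omega$ and to class $i$ otherwise. Other actions lead to the dead class. Class $k$ and the dead class are absorbing. Every state generated is uniform within its class. The reward is one in class $k$ and zero elsewhere.

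Under any policy, the class is a time-homogeneous Markov chain. Dropping the dead class expresses the expected rewards through powers of an $r\times r$ matrix, so the Hankel rank is at most $r$. Also $J^\star\ge H/e^2$.

Except with probability $n^2/M$, the first $n$ calls can be coupled with a process in which every call returns a new state with a uniformly random unused label. In that process, the planner sees only such labels and zero rewards until class $k$ is generated. Run it with all rewards replaced by zero. Its forest of calls is then independent of the classes and secret actions. A node at depth $h$ is the first class-$k$ node on its branch with probability at most

$$K^{-h}\binom{h-1}{k-1}\omega^k\le\omega^k\sum_{h'\ge k}\binom{h'-1}{k-1}K^{-h'}=\Big(\frac{\omega}{K-1}\Big)^k=:q.$$

Take a union bound over nodes, apply Eq. (17), and let $M\to\infty$. This gives $H/e^2-H/20\le H^2(N+1)q$. □

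*Proof of Theorem 6.2.* Following Kearns et al. (2002), use a deterministic $K$-ary tree of depth $L$ with one special leaf, chosen uniformly. Observations do not depend on this choice until the leaf is reached. So Eq. (17) applies with $q=K^{-L}$.

*Part (i).* Attach a separate copy of the chain above to each leaf, and pay rewards only in the special copy. Then $J^\star\ge\gamma^LH/e^2\ge H/15$. Since $1/15-1/20=1/60$, Eq. (17) gives the bound on $N$.

It remains to check the approximation. For every integer $n$, define

$$g(n)=1-\sum_{i<k}\binom ni\omega^i(1-\omega)^{n-i}.$$

This sequence satisfies a recurrence of order $k+1=r$. If $\pi$ reaches the special leaf with probability $w$, its expected reward at time $t$ is $wg(t-L)$ for $t\ge L$ and zero earlier. The sequence $\tilde v_t=w\sum_{i\ge0}\gamma^ig(t+i-L)$ has Hankel rank at most $r$.

Let $\chi=H/(2L)\ge1$, so that $\omega+\omega\chi\le k/L\le1/2$. For $-L\le n<0$, the binomial series gives

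$$|g(n)|\le\sum_{i\ge k}\Big|\binom ni\Big|\omega^i(1-\omega)^{n-i}\le\chi^{-k}(1-\omega-\omega\chi)^n\le\chi^{-k}(1-k/L)^{-L}\le(8L/H)^k.$$

Hence $|v^\pi_t-\tilde v_t|\le wL(8L/H)^k$. Expected rewards are nondecreasing, so $v_t^\pi\ge v_0^\pi\ge wH/15$. The relative error is therefore at most $(15L/H)^r$.

*Part (ii).* Make the leaves absorbing. Pay one at every internal node and at the special leaf, and zero at the other leaves. The value along the optimal trajectory is always $H$. The planner's expected return is at most $L+H^2(N+1)K^{-L}$. Since $L\le H/2$, the bound follows. □
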